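# Extensive-rank matrix sensing with a threshold in the bulk: failure of the denoising formula and its exact exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow for positive semi-definite matrix denoising ends at a spectral truncation of the data. The same truncation, at an effective noise level, has been predicted to describe extensive-rank matrix sensing. For Gaussian measurements with noisy labels, we prove that this replica-symmetric prediction fails whenever the rank constraint puts the truncation threshold $\theta>0$ at a point where the spectral density $\rho$ is positive. At any finite ratio $\alpha$ of measurements to unknowns, no matrix of the allowed rank has both the predicted error and the predicted loss. We also determine the size of the failure as $\alpha\to\infty$ at fixed total signal-to-noise ratio, with the dimension sent to infinity first. The minimal loss then exceeds the prediction by $\exp[-(1+o(1))\,\alpha/(\theta\rho(\theta))^2]$.

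## I. Introduction

Solvable denoising problems are building blocks of high-dimensional inference. Harder problems are expected to reduce to them once the noise level is adjusted self-consistently. Bodin and Macris [1] derived the learning curve of gradient flow for extensive-rank positive semi-definite denoising. They found that at long times a narrow factor keeps only the eigenvalues of the data above a threshold fixed by its width. This truncation underlies recent predictions for matrix sensing and narrow quadratic networks [2], [3]. We ask whether the reduction is exact.

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. We equip it with $\langle Z,Z'\rangle=\frac1n\mathrm{Tr}[ZZ']$ and the associated norm, and write $\mathrm{tr}\,Z=\langle I,Z\rangle$. The ground truth $Z^*\in\mathcal S$ is deterministic, with bounded operator norm and limiting spectral law $\nu$. The main example is a realization of the Wishart matrix of [1], whose factor has $\phi n$ columns. We observe
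$$y_k=\langle A_k,Z^*\rangle+\sigma\omega_k,\qquad k=1,\dots,M,$$
where $A_k\in\mathcal S$ and $\omega_k\in\mathbb R$ are independent standard Gaussians and $\sigma>0$. The estimator $Z=XX^T$, with $X\in\mathbb R^{n\times m}$ and $m\le n$, ranges over the set $\mathcal M$ of positive semi-definite matrices of rank at most $m$. Its loss and error are
$$\mathcal L(Z)=\frac1{2M}\sum_k\big(y_k-\langle A_k,Z\rangle\big)^2+\mu\,\mathrm{tr}\,Z,\qquad \mathcal E(Z)=\|Z-Z^*\|^2,$$
with $\mu\ge0$. We let $n\to\infty$ with $m/n\to\psi>0$ and $M/N\to\alpha\in(0,\infty)$. If $\sigma^2=\alpha/\lambda$ and $\alpha\to\infty$, then $\mathcal L$ becomes, up to constants, the denoising objective of [1] with signal-to-noise ratio $\lambda$.

**Summary of main contributions:**

- If the predicted threshold is positive and lies in the spectral bulk, then no matrix in $\mathcal M$ realizes the predicted pair of error and loss. This holds at every $\alpha$ (Result 1).
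- For $\sigma^2=\alpha/\lambda$ and a threshold in the bulk, we find the exact exponential rate at which the gap between $\min\mathcal L$ and the prediction closes as $\alpha\to\infty$ (Result 2).
- If the rank constraint is inactive, the prediction is realized (Result 3). For a Wishart ground truth with $\psi\neq\phi$, Results 1 and 3 cover all cases.

The main tool is a strengthening of Gordon's comparison [7]. We use the error term that his inequality discards to introduce a Sherrington–Kirkpatrick interaction. Guerra's one-step bound [9] can then be applied in the manner of Toninelli [10]. The matching upper bound comes from a trial matrix built by opening a gap in the spectrum. Its analysis is a short version of Bolthausen's conditioning [11] and of incremental message passing [12]. A related martingale constraint appears in [13].

**Brief review of literature:** Martin, Biroli and Bach [2] argue non-rigorously that gradient flow for the present model reduces at long times to the denoising flow. They derive scalar equations for its performance at all widths, examine their stability, and report good agreement with simulations. Girardin et al. [3] derive rank-truncated equations for the global minimizer, assuming replica symmetry. The wide case is a convex problem and was solved in [4].

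For non-convex generalized linear models, Vilucchio et al. [5] prove the replica-symmetric formula under regularity assumptions and the de Almeida–Thouless condition [8]. Result 3 is a matrix analogue of their achievability argument, and we include it for completeness. Montanari and Saeed [6] show that such models become replica symmetric at large sample ratio under suitable conditions. In our problem no finite sample ratio suffices. The reason is a logarithmic divergence, like the one that destabilizes the zero-temperature XY spin glass in arbitrarily strong random fields [14].

## II. Results

### A. Preliminaries

Let $\xi$ be a standard Gaussian vector of $\mathcal S$ divided by $\sqrt N$. It is a GOE matrix with limiting spectrum $[-2,2]$. For parameters $\hat\lambda>0$ and $\hat\mu$, put
$$H=Z^*+\xi/\sqrt{\hat\lambda}-\hat\mu I,\qquad \hat Z=\Pi(H).$$
Here $\Pi$ is the projection onto $\mathcal M$, which keeps the positive parts of the $m$ largest eigenvalues. The matrix $\hat Z$ is the end point of the denoising flow.

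The limiting spectral density $\rho$ of $H$ is a shift of $\nu_{1/\hat\lambda}$, where $\nu_t$ denotes the free convolution of $\nu$ with the semicircle law of variance $t$. We use two facts, valid for any compactly supported $\nu$ [15], [16].

- **(F1)** The law $\nu_t$ has a continuous density bounded by $1/(\pi\sqrt t)$.
- **(F2)** The zeros of this density are the points $u+t\int(u-x)^{-1}d\nu(x)$ with $u$ real and $t\int(u-x)^{-2}d\nu(x)\le1$. If $u\notin\operatorname{supp}\nu$, the mass of $\nu_t$ to the right of such a point is $\nu((u,\infty))$.

The *threshold* $\theta$ is the smallest $z\ge0$ with $\int_z^\infty\rho\le\psi$. We say that it is *in the bulk* if $\theta>0$ and $\rho(\theta)>0$. Define
$$f(z)=z\,\mathbf 1_{z>\theta},\qquad \gamma=\theta^2\rho(\theta)^2,\qquad \Lambda_k(\varphi,\rho)=\iint\Big(\frac{\varphi(x)-\varphi(y)}{x-y}\Big)^k\rho(x)\rho(y)\,dx\,dy,$$
and abbreviate $\Lambda_k=\Lambda_k(f,\rho)$. By (F1), $\Lambda_1$ is finite. The limiting error of $\hat Z$ is
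$$\mathcal E_*=\int x^2d\nu-\int_\theta^\infty(z^2+2\hat\mu z)\rho(z)\,dz+\frac{2\Lambda_1}{\hat\lambda}.\tag{1}$$
Up to normalization, this is the long-time error of [1].

The replica-symmetric prediction for sensing [2], [3], written in our normalization, fixes the effective parameters through
$$\tau^2:=\frac{\alpha}{\hat\lambda}=\sigma^2+\mathcal E_*,\qquad \kappa:=1-\frac{\Lambda_1}{\alpha}>0,\qquad \kappa\hat\mu=\mu.\tag{2}$$
It predicts the error $\mathcal E_*$ and the loss
$$\mathcal L_*=\frac{\kappa^2\tau^2}{2}+\mu\int_\theta^\infty z\rho(z)\,dz.$$
Below, "w.h.p." means with probability tending to one. Both this and $o(1)$ refer to $n\to\infty$ with all other parameters fixed.

### B. Main results

**(Result 1)** *Let $\alpha,\sigma>0$, and take any solution of (2) whose threshold is in the bulk. There is $c>0$ such that w.h.p. every $Z\in\mathcal M$ with $|\mathcal E(Z)-\mathcal E_*|\le c$ satisfies*
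$$\mathcal L(Z)\ge\mathcal L_*+c.$$

**(Result 2)** *Suppose that the denoising problem with parameters $(\lambda,\mu)$ has its threshold in the bulk, and let $\gamma_0$ be its value of $\theta^2\rho(\theta)^2$. Set $\sigma^2=\alpha/\lambda$. For large $\alpha$, equations (2) have a unique solution near $(\lambda,\mu)$. Let $\mathcal L_*$ be its predicted loss. For every $\varepsilon>0$ and every sufficiently large fixed $\alpha$, w.h.p.*
$$e^{-(1+\varepsilon)\alpha/\gamma_0}\;\le\;\min_{Z\in\mathcal M}\mathcal L(Z)-\mathcal L_*\;\le\;e^{-(1-\varepsilon)\alpha/\gamma_0}.$$

**(Result 3)** *Take a solution of (2) for which $f$ agrees $\rho$-almost everywhere with a Lipschitz function and $\Lambda_2\le\alpha$. These conditions hold whenever $\theta=0$. Then w.h.p. some $Z\in\mathcal M$ has $\mathcal E(Z)=\mathcal E_*+o(1)$ and $\mathcal L(Z)\le\mathcal L_*+o(1)$.*

### C. Discussion

**Gradient flow:** Result 1 holds for all matrices simultaneously. Under its hypothesis, gradient flow stays a fixed distance from the predicted pair $(\mathcal E_*,\mathcal L_*)$, from every initialization and at every time. So does any other algorithm.

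**Wishart ground truth:** The integral $\int(u-x)^{-2}d\nu(x)$ is infinite on the support of the Marchenko–Pastur law. By (F2), the mass to the right of a zero of $\rho$ is therefore $0$, $\phi$ or $1$. For $\psi\ne\phi$, a positive threshold is thus always in the bulk. In that case a solution of (2) is realized if and only if $\theta=0$.

**Origin of the exponent:** Let $f_\eta$ be the continuous function that equals $f$ outside $[\theta-\eta,\theta+\eta]$ and is linear inside. Pairs of eigenvalues on opposite sides of the threshold give
$$\Lambda_2(f_\eta,\rho)=2\gamma\log(1/\eta)+O(1).$$
The stability condition $\Lambda_2\le\alpha$ therefore fails at resolution $\eta\approx e^{-\alpha/2\gamma}$. Rearranging a fraction $\eta$ of the eigenvectors, at a cost $\eta$ each, raises the loss by $\eta^2\approx e^{-\alpha/\gamma}$. This is smaller than every power of $1/\alpha$, which may explain the good numerical agreement in [2].

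## III. Proofs

Let $(g_s)_{s\in[0,1]}$ be a standard Brownian motion in $\mathcal S\oplus\mathbb R$ with filtration $\mathcal F_s$. Write its $\mathcal S$-component as $\sqrt N\xi_s$, with $\xi_1=\xi$. For a random matrix $Z$, set
$$\mathrm{Var}_s(Z)=\mathbb E\|Z-\mathbb E[Z\mid\mathcal F_s]\|^2.$$

For a Lipschitz function $\varphi$, the map $B\mapsto\varphi(B)$ on $\mathcal S$ has the same Lipschitz constant. The eigenvalues of its differential are the divided differences of $\varphi$ at pairs of eigenvalues of $B$ [17]. Suppose that $S$ is $\mathcal F_s$-measurable and that $H+S$ has limiting density $\rho'$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\begin{aligned}\mathbb E\langle\xi_1-\xi_s,\varphi(H+S)\rangle&=(1-s)\,\Lambda_1(\varphi,\rho')/\sqrt{\hat\lambda}+o(1),\\ \mathrm{Var}_s(\varphi(H+S))&\le(1-s)\,\Lambda_2(\varphi,\rho')/\hat\lambda+o(1).\end{aligned}\tag{3}$$

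By (F1), $\mathbb E\|\hat Z-f_\eta(H)\|^2\le C\eta+o(1)$, and $\Lambda_1(f_\eta,\rho)\to\Lambda_1$ as $\eta\to0$. Gaussian concentration then gives $\langle\xi,\hat Z\rangle\to\Lambda_1/\sqrt{\hat\lambda}$ in probability. Expanding $\|\hat Z-Z^*\|^2$ yields (1).

In Sections III-A to III-D the threshold is assumed to be in the bulk.

### A. Three estimates for the denoising problem

Define the excess denoising loss
$$\Delta(Z)=\|Z-H\|^2-\|\hat Z-H\|^2\ge0,\qquad Z\in\mathcal M.$$
The constants in this subsection are locally uniform in $(\hat\lambda,\hat\mu)$.

**Lemma 1.** *The quantities $\theta,\mathcal E_*,\Lambda_1$ are smooth in $(\hat\lambda,\hat\mu)$, and $\rho(z)$ is jointly smooth for $z$ near $\theta$. For each $R$ there is $c>0$ such that*
$$\Delta(Z)\ge c\,(\mathcal E(Z)-\mathcal E_*)^2-o(1),$$
*uniformly over $Z\in\mathcal M$ with $\|Z-Z^*\|\le R$.*

*Proof.* By subordination [15], the Stieltjes transform of $\rho$ is $P(z)=\hat\lambda(u-z-\hat\mu)$, where
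$$z+\hat\mu=u+\hat\lambda^{-1}\int(u-x)^{-1}d\nu(x).$$
At $z=\theta$ we have $\operatorname{Im}u>0$, and taking imaginary parts gives $\hat\lambda^{-1}\int|u-x|^{-2}d\nu=1$. The $u$-derivative of the right side therefore has positive real part. Hence $P$ extends analytically across the real axis near $\theta$, jointly in the parameters.

The moment $\int_\theta^\infty z^k\rho$ equals $\frac1\pi\operatorname{Im}\int z^kP(z)\,dz$ along a path in the upper half-plane from $\theta$ to a real point beyond the spectrum. It is thus smooth in its lower limit and in the parameters. By the implicit function theorem, $\theta$ is smooth too.

Completing the square shows that $\min_{\mathcal M}[\|Z-H\|^2+s\,\mathcal E(Z)]$ converges to
$$D(s)=(1+s)\int_{-\infty}^{\theta_s}z^2\rho_s(z)\,dz+\frac{s}{1+s}\big(\hat\lambda^{-1}+\hat\mu^2\big),$$
where $\rho_s,\theta_s$ correspond to the parameters $(\hat\lambda(1+s)^2,\hat\mu/(1+s))$. By concavity in $s$, the convergence is uniform for small $s$. The function $D$ is smooth and satisfies $D(s)\le D(0)+s\mathcal E_*$, so $\mathcal E_*=D'(0)$. Thus $\mathcal E_*$ is smooth, and so is $\Lambda_1$ by (1). Finally,
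$$\Delta(Z)+s(\mathcal E(Z)-\mathcal E_*)\ge-Cs^2-o(1).$$
Take $s$ to be a small negative multiple of $\mathcal E(Z)-\mathcal E_*$. ∎

When $\sigma^2=\alpha/\lambda$, equations (2) read $1/\hat\lambda=1/\lambda+\mathcal E_*/\alpha$ and $\hat\mu(1-\Lambda_1/\alpha)=\mu$. The implicit function theorem in $1/\alpha$ gives the solution claimed in Result 2. As $\alpha\to\infty$ it satisfies $(\hat\lambda,\hat\mu,\kappa,\gamma)\to(\lambda,\mu,1,\gamma_0)$.

**Lemma 2.** *For fixed $\eta\in(0,1)$, w.h.p. every $Z\in\mathcal M$ satisfies $\Delta(Z)\ge\frac\eta2\|Z-\hat Z\|^2-C\eta^2$.*

*Proof.* Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$, so that $h_m\to\theta$. Put $Q=H-\hat Z$. Obtain $Q_\eta$ from $Q$ by replacing each $h_j$, $j>m$, with $\min(h_j,(1-\eta)h_m)$. By (F1), $\|Q-Q_\eta\|^2\le C\eta^3$ w.h.p.

The matrix $\hat Z$ is a nearest point of $\mathcal M$ to $\hat Z+Q_\eta/(1-\eta)$. Hence $2\langle Q_\eta,Z-\hat Z\rangle\le(1-\eta)\|Z-\hat Z\|^2$, and
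$$\Delta(Z)=\|Z-\hat Z\|^2-2\langle Q,Z-\hat Z\rangle\ge\eta\|Z-\hat Z\|^2-C\eta^{3/2}\|Z-\hat Z\|.$$
Young's inequality finishes the proof. ∎

**Lemma 3.** *For every $\varepsilon>0$ and all sufficiently small $u>0$,*
$$\liminf_n\mathrm{Var}_{1-u}(\hat Z)\ge(1-\varepsilon)\frac{2\gamma}{\hat\lambda}\,u\log\frac1u.$$

*Proof.* Write $H=H_0+\sqrt t\,\xi'$, where $t=u/\hat\lambda$ and $H_0$ is $\mathcal F_{1-u}$-measurable. Let $\mathbb E'$ average over $\xi'$, and let $V$ be the conditional variance of $\hat Z$.

The map $\Pi$ is almost everywhere the gradient of the convex function $H\mapsto\max_{\mathcal M}[\langle H,Z\rangle-\frac12\|Z\|^2]$. So $\bar\Pi(H_0)=\mathbb E'\Pi(H)$ is the gradient of a smooth convex function. It also commutes with orthogonal conjugation. It is therefore diagonal in the eigenbasis of $H_0$, with entries $\bar f_i$ attached to the eigenvalues $h_1^0>\dots>h_n^0$. Its differential has the numbers $(\bar f_i-\bar f_j)/(h_i^0-h_j^0)$, $i<j$, among its eigenvalues. These are nonnegative, so $\bar f_i$ decreases with $i$. Projecting $\hat Z$ onto linear functions of $\xi'$ gives, by Bessel's inequality,
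$$V\ge\frac tN\sum_{i<j}\Big(\frac{\bar f_i-\bar f_j}{h_i^0-h_j^0}\Big)^2.\tag{4}$$

Let $\pi_i$ be the ordered eigenvalues of $\hat Z$. The Hoffman–Wielandt and Jensen inequalities give $\frac1n\sum_i(\bar f_i-\mathbb E'\pi_i)^2\le V$. Here $\pi_i=0$ for $i>m$, and w.h.p. $\mathbb E'\pi_i\ge(1-\varepsilon)\theta$ for $i\le m$.

If $V>t^{1-\varepsilon}$, then $V$ already exceeds the claimed bound for small $t$. Otherwise fewer than $nt^{1-2\varepsilon}$ indices have $|\bar f_i-\mathbb E'\pi_i|>\varepsilon\theta$. By monotonicity,
$$\bar f_i-\bar f_j\ge(1-3\varepsilon)\theta\quad\text{for } i<m-nt^{1-2\varepsilon},\ \ j>m+nt^{1-2\varepsilon}.$$
By Lemma 1 there is $p_0>0$, independent of small $t$, such that the limiting density of $H_0$ is at least $(1-\varepsilon)\rho(\theta)$ between its upper quantiles of orders $\psi\pm p_0$. Thus (4) gives, w.h.p.,
$$V\ge2t(1-3\varepsilon)^2(1-\varepsilon)^2\gamma\iint_{[t^{1-2\varepsilon},\,p_0]^2}\frac{dp\,dp'}{(p+p')^2}-o(1).$$
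The integral is $(1-2\varepsilon)\log(1/t)-O(1)$. Take expectations and rename $\varepsilon$. ∎

### B. The auxiliary energy

For $Z\in\mathcal M$, write
$$v=Z-Z^*,\qquad x=(v,\sigma)\in\mathcal S\oplus\mathbb R,\qquad r=\|x\|.$$
Then $\mathcal L(Z)=|Ax|^2/2M+\mu\,\mathrm{tr}\,Z$, where $A$ is a standard Gaussian matrix with $M$ rows. Put $b=\kappa\tau$ and $b_n=b/\sqrt M$. Gordon's auxiliary energy is
$$G(Z)=b\big(r-\langle\xi,v\rangle/\sqrt\alpha\big)-b^2/2+\mu\,\mathrm{tr}\,Z.$$

We have $br=\frac\kappa2[r^2+\tau^2-(r-\tau)^2]$. By (2), $G+\frac\kappa2(r-\tau)^2$ therefore equals $\frac\kappa2\|Z-H\|^2$ up to a term independent of $Z$. At $Z=\hat Z$ we have $r\to\tau$ and $\langle\xi,v\rangle/\sqrt\alpha\to(1-\kappa)\tau$, so $G(\hat Z)\to\mathcal L_*$. Hence, uniformly in $Z$,
$$G(Z)=\mathcal L_*+\tfrac\kappa2\big[\Delta(Z)-(r-\tau)^2\big]+o(1).\tag{5}$$

Fix $R\ge1+\lim(\|Z^*\|+\|H\|)$, and let $\mathcal B=\{Z\in\mathcal M:\|v\|\le R\}$.

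In the setting of Result 2 we can choose $R$, independently of large $\alpha$, so that $\mathcal B$ contains every minimizer of $\mathcal L$ w.h.p. Indeed, as a quadratic function of $v$, the loss has Hessian between $\frac12I$ and $2I$, and a linear term of norm at most $\lambda^{-1/2}+\mu+o(1)$. So $\mathcal L(Z)\le\mathcal L(0)$ bounds $\|v\|$.

We prove both lower bounds together, using the penalty
$$\mathcal P=\tfrac\kappa2(r-\tau)^2\ \text{ for Result 1},\qquad \mathcal P=0\ \text{ for Result 2}.$$
In both cases,
$$G+\mathcal P\ge\mathcal L_*+\tfrac\kappa4\Delta-o(1)\quad\text{on }\mathcal B.\tag{6}$$
For Result 2 this follows from Lemma 1, because $|r-\tau|\le|\mathcal E(Z)-\mathcal E_*|/\sigma$ and $\sigma$ is large.

### C. Trading the measurements for a spin-glass interaction

Fix $K\ge2R$, and lift $v$ to the sphere of radius $K$ by setting $\ell=\sqrt{K^2-\|v\|^2}$ and $w=(v,\ell)$. Take independent standard Gaussians: a vector $h\in\mathbb R^M$, scalars $g',g''$, and a square matrix $W$ acting on $\mathcal S\oplus\mathbb R$. Let $a_t$ be a piecewise smooth nonincreasing function with $0\le a_tK^2\le1-t$. With $U=\mu\,\mathrm{tr}\,Z-b^2/2+\mathcal P$, define
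$$\begin{aligned}E_t(Z)=U+b_n\Big[&\,\big|\sqrt t\,Ax+\sqrt{1-t}\,rh\big|+\sqrt t\,(rg'+\ell g'')\\&-\sqrt{1-t-a_tK^2}\,\langle g_1,w\rangle-\sqrt{a_t/2}\,\langle w,Ww\rangle\Big].\end{aligned}$$

Since $y^2/2\ge by-b^2/2$ for all $y$, we have $\mathcal L+\mathcal P\ge E_1-o(1)$ on $\mathcal B$. Also, $\min_{\mathcal B}E_1$ is an $O(M^{-1/2})$-Lipschitz function of the Gaussian variables. Therefore, w.h.p.,
$$\min_{\mathcal B}(\mathcal L+\mathcal P)\ge\mathbb E\min_{\mathcal B}E_1-o(1).\tag{7}$$

**Lemma 4.** *One can choose $a_t$ so that $\mathbb E\min_{\mathcal B}E_1\ge\mathbb E\min_{\mathcal B}E_0-o(1)$, with:*

*(i) $a_0>0$, in the setting of Result 1;*

*(ii) $a_0=(1-\varepsilon)\lambda/\alpha$, in the setting of Result 2, for any $\varepsilon\in(0,1)$, provided $K$ and then $\alpha$ are large enough.*

*Proof.* **Step 1: interpolation.** Let $\beta$ be large, and let $\mathcal N\subset\mathcal B$ be a $1/\beta$-net with $\log|\mathcal N|\le N\log(3R\beta)$. Set
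$$\Phi(t)=-\frac1{\beta M}\,\mathbb E\log\sum_{Z\in\mathcal N}e^{-\beta ME_t(Z)}.$$
Put $\zeta=C\log\beta/\beta$, with $C$ large and allowed to depend on $\alpha$. Then $|\Phi(t)-\mathbb E\min_{\mathcal B}E_t|\le\zeta$. Moreover, a sample from the Gibbs measure satisfies $E_t(Z)\le\min_{\mathcal B}E_t+\zeta$ w.h.p.

Use primes for quantities attached to a second point $Z'$, and let $d=rr'-\langle x,x'\rangle\ge0$. The covariance of the vector inside the norm has $t$-derivative $-dI$. The covariance of the remaining Gaussian terms has derivative
$$d+\tfrac18\dot a_t\|w-w'\|^4+\sigma^2-\tfrac12\dot a_tK^4.$$
The last two terms are constant and do not contribute to $\Phi'$. All other terms vanish at $Z=Z'$. Gaussian integration by parts gives
$$\Phi'(t)=\frac{\beta b^2}2\,\mathbb E\Big[d\,(1-u\cdot u')+\tfrac18\dot a_t\|w-w'\|^4\Big].\tag{8}$$
Here $Z,Z'$ are independent Gibbs samples, and
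$$u=\frac{\Theta p}{|\Theta p|},\qquad \Theta=\frac{(A,h)}{\sqrt M},\qquad p=\big(\sqrt t\,x/r,\sqrt{1-t}\big).$$
Gordon's inequality uses only that the first term in (8) is nonnegative. We show that it dominates the second.

**Step 2: a quartic lower bound.** Suppose that the singular values of $\Theta$ on $\mathrm{span}(p,p')$ lie in $[k_-,k_+]$. The vectors $p,p'$ have unit length, so
$$\|sp-s'p'\|^2=(s-s')^2+ss'\|p-p'\|^2.$$
Taking $s=1/|\Theta p|$ and $s'=1/|\Theta p'|$ gives $|u-u'|\ge(k_-/k_+)\|p-p'\|$. Equivalently,
$$1-u\cdot u'\ge(k_-/k_+)^2\,td/(rr').$$
We also have
$$2rr'd\ge r^2r'^2-\langle x,x'\rangle^2\ge\sigma^2\|v-v'\|^2,\qquad \|v-v'\|^2\ge(1-R^2/K^2)\|w-w'\|^2.$$
Combining these inequalities,
$$d\,(1-u\cdot u')\ge\Big(\frac{k_-}{k_+}\Big)^2\Big(1-\frac{R^2}{K^2}\Big)^2\frac{t\,\sigma^4}{4(\sigma^2+R^2)^3}\,\|w-w'\|^4.\tag{9}$$

**Step 3: case (ii).** The extreme singular values of $\Theta$ converge to $1\pm\alpha^{-1/2}$. For large $K$ and $\alpha$, w.h.p. the right side of (9) is at least $(1-\varepsilon)t\|w-w'\|^4/(4\sigma^2)$ for all pairs. Take
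$$a_t=(1-\varepsilon)(1-t^2)/\sigma^2,$$
which is admissible once $\sigma^2\ge2K^2$. The integrand of (8) is bounded, and it is nonnegative w.h.p. Integrate in $t$, then let $n\to\infty$ and $\beta\to\infty$.

**Step 4: case (i).** Now $\Theta$ may have a kernel. We show that differences of near-minimizers are close to matrices of small rank, on which $\Theta$ is well conditioned.

Fix a small $\eta>0$. The constants $C$ below do not depend on it. Put $V=E_t-\frac\kappa2\|Z-H\|^2$, viewed as a function on the whole ball $\|v\|\le R$. W.h.p. the norms $\|A\|_{\rm op}$, $\|W\|_{\rm op}$ and $\|g_1\|$ are $O(\sqrt M)$, and $|h|/\sqrt M\to1$. The functions $r$, $x/r$ and $\ell$ have bounded derivatives. So there is $t_0\in(0,\frac12]$ such that, whenever $t\le t_0$ and $a_tK^2\le t_0$, the gradient and Hessian of $V$ are w.h.p. bounded by $\kappa\eta^2$.

Let $Z\in\mathcal B$ satisfy $E_t(Z)\le\min_{\mathcal B}E_t+\zeta$, with $\zeta\le\eta^4$. Consider the function
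$$Z_1\mapsto\tfrac\kappa2\|Z_1-H\|^2+V(Z)+\langle\nabla V(Z),Z_1-Z\rangle+\kappa\eta^2\|Z_1-Z\|^2.$$
It equals $E_t(Z)$ at $Z_1=Z$. On $\mathcal B$ it is at least $E_t(Z_1)+\frac12\kappa\eta^2\|Z_1-Z\|^2$. Its minimizer over $\mathcal M$ is $\Pi(T(Z))$, where
$$T(Z)=\frac{H+2\eta^2Z-\nabla V(Z)/\kappa}{1+2\eta^2}.$$
The map $T$ is $3\eta^2$-Lipschitz, and $\|T(Z)-H\|\le C\eta^2$. In particular $\Pi(T(Z))\in\mathcal B$, and so
$$\|Z-\Pi(T(Z))\|\le C\sqrt\zeta/\eta.$$

By Hoffman–Wielandt, all but $C\eta^2n$ ordered eigenvalues of $T(Z)$ are within $\eta$ of those of $H$. At most $C\eta n$ eigenvalues of $H$ are within $2\eta$ of $\theta$. Hence $\Pi(T(Z))-f_\eta(T(Z))$ has rank at most $C\eta n$.

Take two such near-minimizers with $\|Z-Z'\|\ge\sqrt\zeta/\eta^2$. Since $f_\eta$ is $C/\eta$-Lipschitz, each of
$$Z'-f_\eta(H)\qquad\text{and}\qquad\frac{Z-Z'}{\|Z-Z'\|}$$
is within $C\eta$ of a matrix of rank at most $C\eta n$.

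The span of $p,p'$ lies in the span of $(x',0)$, $((x-x')/\|x-x'\|,0)$ and $(0,1)$. These three vectors are uniformly linearly independent, because the last coordinate of $x'$ is $\sigma$ and that of $x-x'$ is zero. Every unit vector of $\mathrm{span}(p,p')$ is therefore within $C\eta$ of the cone
$$\mathcal C=\big\{\big(B+s(f_\eta(H)-Z^*),\ s\sigma,\ s'\big):\ \operatorname{rank}B\le C\eta n,\ s,s'\in\mathbb R\big\}.$$

This cone is independent of $\Theta$. Its unit vectors have $\|B\|\le C$, and $\langle\xi',B\rangle\le\|\xi'\|_{\rm op}\sqrt{C\eta}\,\|B\|$ for every $\xi'\in\mathcal S$. So they form a set of Gaussian width at most $C\sqrt{\eta N}$. Gordon's escape theorem [7] states that w.h.p. $|\Theta q|$ is at least $1-\text{width}/\sqrt M-o(1)$ on such a set.

For small $\eta$, then, (9) holds with $k_-=\frac12$ and $k_+=C$ for all these pairs. Let $a_t=a_0$ on $[0,t_0/2]$, let it decrease linearly to zero at $t_0$, and keep it zero afterwards. If $a_0>0$ is small enough, independently of $\beta$, the integrand of (8) is nonnegative for these pairs. Closer pairs contribute at least $-O(\zeta^2)$. Hence
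$$\Phi(1)-\Phi(0)\ge-O(\beta\zeta^2)-o(1).$$
Since $\beta\zeta^2\to0$ as $\beta\to\infty$, the lemma follows. ∎

### D. The lower bounds

**Lemma 5.** *For $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, for $0<\delta\le\min(\delta_0,a_0K^2)$,*
$$\liminf_n\mathbb E\min_{\mathcal B}E_0\ge\mathcal L_*+\frac{\delta^2}4\Big[(1-\varepsilon)^2\frac{2\gamma}{\hat\lambda}\log\frac1\delta-\frac1{a_0}-\frac C{\varepsilon^2}\Big].\tag{10}$$
*In the setting of Result 2, $\delta_0$ and $C$ do not depend on large $\alpha$.*

*Proof.* We may replace $b_n|h|$ by $b$ in $E_0$. Introduce indices $j=1,\dots,J$, and set $q_{jj}=K^2$ and $q_{jj'}=K^2-\delta/a_0$ for $j\ne j'$. Take centered Gaussian scalars $y_j$ with covariance $a_0q_{jj'}^2/2$, and centered Gaussian vectors $g^j$ with covariance $a_0q_{jj'}I$. Compare the processes
$$\sqrt{a_0/2}\,\langle w,Ww\rangle+y_j\qquad\text{and}\qquad\langle g^j,w\rangle.$$
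The covariance of the first exceeds that of the second by $\frac{a_0}2(\langle w,w'\rangle-q_{jj'})^2$, and their variances agree.

Add the common linear field of $E_0$ to each $g^j$. The results have the law of $J$ conditionally independent continuations $g_1^j$ of the Brownian motion from time $1-\delta$ to time $1$. Slepian's inequality gives
$$-\mathbb E\min_{\mathcal B}E_0+b_n\mathbb E\max_jy_j\le\mathbb E\max_jF(g_1^j)+o(1),$$
where $F(g)=\max_{\mathcal B}[b_n\langle g,w\rangle-U-br]$.

The independent part of $y_j$ has variance $\vartheta=\delta K^2-\delta^2/(2a_0)$. Choose $\log J\sim\vartheta/(2b_n^2)$, so that $b_n\mathbb E\max_jy_j\to\vartheta$. Let $\mathbb E'$ denote expectation given $g_{1-\delta}$. Bounding the maximum by a sum of exponentials,
$$\mathbb E'\max_jF(g_1^j)\le b_n^2\log J+b_n^2\log\mathbb E'e^{F(g_1)/b_n^2}.$$

We now use Föllmer's theorem [18, Thm. 2]. It states that a law with a density with respect to Wiener measure is the law of a Brownian motion plus an adapted drift, and that its relative entropy is half the expected energy of the drift. Apply it to the density proportional to $e^{F(g_1)/b_n^2}$, and write the drift as $z_s/b_n$. This gives
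$$b_n^2\log\mathbb E'e^{F(g_1)/b_n^2}=\mathbb E'\Big[F\Big(g_1+\frac1{b_n}\int_{1-\delta}^1z_s\,ds\Big)-\frac12\int_{1-\delta}^1\|z_s\|^2ds\Big].$$
Complete the square using $\|w\|=K$, and note that $U+br-b_n\langle g_1,w\rangle=G+\mathcal P+o(1)$. We obtain
$$\mathbb E\min_{\mathcal B}E_0\ge\mathbb E\min_{\mathcal B}\Big[G+\mathcal P+\frac12\int_{1-\delta}^1\|w-z_s\|^2ds\Big]-\frac{\delta^2}{4a_0}-o(1).$$

Let $z_s'$ be $Z^*$ plus the $\mathcal S$-component of $z_s$. Then
$$\|w-z_s\|^2\ge(1-\varepsilon)\|\hat Z-z_s'\|^2-\varepsilon^{-1}\|Z-\hat Z\|^2.$$
Since $z_s'$ is adapted, $\mathbb E\|\hat Z-z_s'\|^2\ge\mathrm{Var}_s(\hat Z)$. By (6) and Lemma 2 with $\eta=4\delta/(\kappa\varepsilon)$, w.h.p.
$$G+\mathcal P-\frac\delta{2\varepsilon}\|Z-\hat Z\|^2\ge\mathcal L_*-\frac{C\delta^2}{\varepsilon^2}-o(1)\quad\text{on }\mathcal B.$$
The minimum of the left side is uniformly integrable, so this bound passes to expectations. Lemma 3 and Fatou's lemma now give (10). ∎

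**Proof of Result 1.** Take $a_0$ from Lemma 4(i). Choose $\delta$ so small that the bracket in (10) is at least $4$. By (7), w.h.p. $\mathcal L+\mathcal P\ge\mathcal L_*+\delta^2/2$ on $\mathcal B$. If $|\mathcal E(Z)-\mathcal E_*|\le c$ and $c$ is small, then $Z\in\mathcal B$ and $\mathcal P(Z)\le c^2/(2\sigma^2)\le\delta^2/4$. ∎

**Lower bound in Result 2.** Take $a_0$ from Lemma 4(ii). The bracket in (10) equals $4$ when
$$\log\frac1\delta=\frac{\alpha\hat\lambda}{2\gamma\lambda(1-\varepsilon)^3}+O_\varepsilon(1).$$
This $\delta$ is admissible for large $\alpha$. Since $\mathcal P=0$, (7) gives $\min\mathcal L\ge\mathcal L_*+\delta^2/2$ w.h.p. Use $\hat\lambda\to\lambda$ and $\gamma\to\gamma_0$, and rename $\varepsilon$. ∎

### E. Constructing matrices of small loss

Call a random matrix $Z\in\mathcal M$ *regular* if it has bounded second moment, is a function of $(\xi_{s_*},\xi_1)$ for a fixed $s_*\in(0,1)$, and has the following approximation property. For any accuracy and all large $n$, it can be approximated in $L^2$ by a function whose Lipschitz constant does not depend on $n$.

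For such a matrix, put $\bar r^2=\mathbb E\|x\|^2$, and define $\chi$ by
$$\mathbb E\langle\xi_s,Z\rangle=\sqrt\alpha\int_0^s\chi.$$
The function $\chi$ is bounded, and it is constant on each side of $s_*$.

**Lemma 6.** *Let $Z$ be regular, with $\mathrm{Var}_s(Z)\le(1-s)\bar r^2+o(1)$ for every $s\in[0,1]$. Then w.h.p. some matrix in $\mathcal M$ has error $\mathbb E\,\mathcal E(Z)+o(1)$ and loss at most*
$$\frac12\int_0^1(\bar r-\chi(s))^2ds+\mu\,\mathbb E\,\mathrm{tr}\,Z+o(1).$$

*Proof.* Let $x_s=\mathbb E[x\mid\mathcal F_s]$. Passing to a subsequence, assume that $\bar r$ and $\chi$ converge, and that the monotone functions $\mathbb E\|x_s\|^2/\bar r^2$ converge pointwise to some $\Gamma(s)$. By hypothesis, $\Gamma(s)\ge s$.

Fix $\varepsilon>0$. Set $s_0=0$ and $s_{k+1}=\min(1,\Gamma(s_k)+\varepsilon)$, stopping at $s_J=1$. Let $e_0,\dots,e_J$ be the Gram–Schmidt vectors of $x_{s_0},\dots,x_{s_J}$, completed measurably if these are dependent. Put
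$$\tilde g_k=\frac{g_{s_{k+1}}-g_{s_k}}{\sqrt{s_{k+1}-s_k}}\quad(k<J),$$
and let $\tilde g_J$ be an independent standard Gaussian vector. Thus $e_k$ is $\mathcal F_{s_k}$-measurable, while $\tilde g_k$ is independent of $\mathcal F_{s_k}$.

Let $P_k$ project onto the orthogonal complement of $e_0,\dots,e_k$. Let $c_k\ge0$ be independent, with $c_k^2$ chi-squared with $M-k$ degrees of freedom. Let $\tilde A$ be an independent standard Gaussian matrix with $M-J-1$ rows. We claim that
$$A^TA\ \overset{\rm law}=\ \sum_{k=0}^J(c_ke_k-P_k\tilde g_k)^{\otimes2}+P_J\tilde A^T\tilde AP_J.\tag{11}$$

Bartlett's decomposition gives one step of this identity. A standard Wishart matrix with $M'$ degrees of freedom has the law of $(ce-g)^{\otimes2}$ plus an independent Wishart matrix on $e^\perp$ with $M'-1$ degrees of freedom. Here $e$ is any fixed unit vector, $c^2$ is chi-squared with $M'$ degrees of freedom, and $g$ is standard Gaussian on $e^\perp$. By backward induction on $k$, conditionally on $\mathcal F_{s_k}$, the terms of (11) from index $k$ onward sum to a Wishart matrix on the range of $P_{k-1}$ with $M-k$ degrees of freedom. The case $k=0$, with $P_{-1}=I$, proves (11).

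The loss depends on $A$ only through $A^TA$, so we may take (11) as an equality. Since $P_Jx=0$ and $\|(I-P_k)\tilde g_k\|$ is bounded in probability,
$$\frac{|Ax|^2}M=\sum_{k=0}^J\Big(\langle e_k,x\rangle-\frac{\langle\tilde g_k,x\rangle}{\sqrt M}\Big)^2+o(1).$$

Conditional expectations inherit the Lipschitz approximation property. By Gaussian concentration, $\mathcal E(Z)$ and $\mathrm{tr}\,Z$ concentrate, and
$$\langle x_s,x_{s'}\rangle\to\bar r^2\,\Gamma(\min(s,s')),\qquad\frac{\langle\tilde g_k,x\rangle}{\sqrt M}\to\frac1{\sqrt{s_{k+1}-s_k}}\int_{s_k}^{s_{k+1}}\chi\quad(k<J).$$
The second limit is zero for $k=J$.

Set $\Gamma_k=\Gamma(s_k)-\Gamma(s_{k-1})$, with $\Gamma_0=\Gamma(0)>0$. For $1\le k<J$ we have $\Gamma_k\ge\varepsilon$. So the Gram–Schmidt procedure is stable, and $\langle e_k,x\rangle\to\bar r\sqrt{\Gamma_k}$.

By construction $\Gamma_k=s_{k+1}-s_k$ for $k<J$, apart from errors of at most $\varepsilon$ at $k=0$ and $k=J-1$. Also $\Gamma_J\le\varepsilon$. Jensen's inequality on each interval gives
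$$|Ax|^2/M\le\int_0^1(\bar r-\chi)^2+O(\sqrt\varepsilon)+o(1).$$
Let $\varepsilon\to0$. ∎

**Proof of Result 3.** Take $Z=\hat Z$, so that $\bar r\to\tau$. By (3),
$$\mathrm{Var}_s(\hat Z)\le(1-s)\Lambda_2/\hat\lambda+o(1)\le(1-s)\tau^2+o(1),$$
and $\chi\to(1-\kappa)\tau$. Lemma 6 gives the claim. If $\theta=0$, the divided differences of $f$ lie in $[0,1]$, so $\Lambda_2\le\Lambda_1<\alpha$. ∎

### F. The upper bound in Result 2

Set $\eta=e^{-(1-\varepsilon)\alpha/2\gamma}$ and $\delta=c_0\eta$, with $c_0$ a small constant. The constants below do not depend on large $\alpha$.

**Opening a gap.** Let $H_0=Z^*+\xi_{1-\delta}/\sqrt{\hat\lambda}-\hat\mu I$, and let $\theta_0$ be its limiting threshold. Define $S$ by applying to $H_0$ the function
$$z\mapsto\operatorname{sign}(z-\theta_0)\,(\eta-|z-\theta_0|)_+.$$
Our trial matrix is
$$Z=\Pi(H+S).$$
We have $\|S\|_{\rm op}\le\eta$, and w.h.p. $\|S\|^2\le C\eta^3$. Optimality of $Z$ gives $\Delta(Z)\le2\langle S,Z-\hat Z\rangle$. Together with Lemma 2 and Weyl's inequality, this yields w.h.p.
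$$\|Z-\hat Z\|^2\le C\eta,\qquad\Delta(Z)\le C\eta^2,\qquad|\mathrm{tr}(Z-\hat Z)|\le\eta.\tag{12}$$

The limiting law $\nu'$ of $H_0+S$ has no mass in $(\theta_0-\eta,\theta_0+\eta)$, and it has mass $\psi$ above this interval. For $|u-\theta_0|\le\eta/2$, (F1) gives $\int(u-x)^{-2}d\nu'\le C/\eta$.

The remaining noise has variance $t=\delta/\hat\lambda$. If $c_0$ is small, the map in (F2) has derivative at least $\frac12$ on $|u-\theta_0|\le\eta/2$. The limiting density $\rho'$ of $H+S$ therefore vanishes on an interval of length at least $\eta/2$, with mass $\psi$ above it. The quantiles of $\rho'$ and $\rho$ differ by at most $\eta$, so this interval lies in $[\theta-\eta,\theta+\eta]$.

Let $\varphi$ be zero below the interval, equal to the identity above it, and linear on it. It is $C/\eta$-Lipschitz, and $Z-\varphi(H+S)\to0$ in $L^2$. The function defining $S$ can be approximated by Lipschitz functions, by (F1). Hence $Z$ is regular.

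**The variance condition.** Couple $\rho$ and $\rho'$ by their quantiles. Pairs with a point within $3\eta$ of $\theta$ have divided difference at most $C/\max(\eta,|x-y|)$. The other pairs give $0$ or $1$ when they lie on the same side of $\theta$, and $x/(x-y)$ when $x>\theta>y$. Integrating, and using the smoothness of $\rho$ near $\theta$,
$$\Lambda_2(\varphi,\rho),\ \Lambda_2(\varphi,\rho')\le2\gamma\log\tfrac1\eta+C,\qquad|\Lambda_1(\varphi,\rho')-\Lambda_1|\le C\eta\log\tfrac1\eta.\tag{13}$$

For $s\ge1-\delta$, the matrix $S$ is $\mathcal F_s$-measurable, and we apply (3) to $\varphi(H+S)$. For $s<1-\delta$, we apply (3) to $\varphi(H)$ and use
$$\mathbb E\|Z-\varphi(H)\|^2\le C\eta\le C'(1-s).$$
In both cases,
$$\mathrm{Var}_s(Z)\le(1-s)\Big(\sqrt{(1-\varepsilon)\alpha/\hat\lambda}+C\Big)^2+o(1).$$
For large $\alpha$ the squared factor is at most $\alpha/\lambda=\sigma^2\le\bar r^2$. So Lemma 6 applies.

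**The loss.** Let $\bar\chi=\int_0^1\chi$, and let $\chi_1$ be the value of $\chi$ on $(1-\delta,1]$. By (12), (3) and (13), both are within $C\sqrt\eta$ of $\Lambda_1/\sqrt{\alpha\hat\lambda}$. With $y=\bar r-\bar\chi$, it follows that
$$\int_0^1(\bar r-\chi)^2=y^2+\frac\delta{1-\delta}(\chi_1-\bar\chi)^2\le y^2+C\eta^2.$$

By concentration and the definition of $G$,
$$G(Z)-\mathcal L_*=b(y-b)+\mu\,\mathrm{tr}(Z-\hat Z)+o(1).$$
Since $|r-\tau|\le\|Z-\hat Z\|+o(1)$, (5) and (12) place the left side in $[-C\eta,C\eta^2]$. For large $\alpha$ we have $b\ge1$, so $|y-b|\le C\eta$. Therefore
$$\tfrac12y^2+\mu\,\mathrm{tr}\,Z=G(Z)+\tfrac12(y-b)^2+o(1)\le\mathcal L_*+C\eta^2.$$
Lemma 6 now gives $\min\mathcal L\le\mathcal L_*+Ce^{-(1-\varepsilon)\alpha/\gamma}$ w.h.p. Since $\gamma\to\gamma_0$, renaming $\varepsilon$ completes the proof of Result 2. ∎

## IV. Conclusion

With noisy Gaussian measurements and a threshold in the bulk, the denoising formula does not describe matrix sensing exactly at any finite sample ratio. Near the denoising limit, the exponential rate of the correction depends only on the threshold and the spectral density there.

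Our proofs do not cover noiseless labels, rank-one measurement matrices, or a positive threshold of zero density outside the conditions of Result 3. They also do not identify the state that gradient flow reaches. In the solution of [1], the flow resolves the threshold to a width of order $1/t$ at time $t$. This suggests, though we have not proved it, that the sensing flow departs from the denoising picture at times of order $e^{\alpha/2\gamma}$.

## References

[1] A. Bodin and N. Macris, "Gradient flow on extensive-rank positive semi-definite matrix denoising," arXiv:2303.09474, 2023.

[2] S. Martin, G. Biroli, and F. Bach, "High-dimensional analysis of gradient flow for extensive-width quadratic neural networks," arXiv:2601.10483, 2026.

[3] J. Girardin, E. Troiani, Y. Xu, V. Erba, F. Krzakala, and L. Zdeborová, "How width and data shape generalization scaling laws in quadratic neural networks," arXiv:2606.28242, 2026.

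[4] V. Erba, E. Troiani, L. Zdeborová, and F. Krzakala, "The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks," arXiv:2505.17958, 2025.

[5] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003, 2025.

[6] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[7] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[8] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

[9] F. Guerra, "Broken replica symmetry bounds in the mean field spin glass model," *Comm. Math. Phys.*, vol. 233, 2003.

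[10] F. L. Toninelli, "About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model," *Europhys. Lett.*, vol. 60, 2002.

[11] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[12] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," in *Proc. FOCS*, 2019.

[13] J.-C. Mourrat, "Un-inverting the Parisi formula," arXiv:2308.10715, 2023.

[14] A. Sharma and A. P. Young, "de Almeida–Thouless line in vector spin glasses," *Phys. Rev. E*, vol. 81, 2010.

[15] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[16] M. Capitaine, C. Donati-Martin, D. Féral, and M. Février, "Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices," *Electron. J. Probab.*, vol. 16, 2011.

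[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013; arXiv:1006.3028.
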